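# HOW FAST CAN LOSS VALUES TUNE A LEARNING RATE? LOWER BOUNDS FOR ALICE AND OTHER VALUE-BASED RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm Alice selects learning rates from observed losses and reduces the squared gradient norm at rate $T^{-1/2}$. Tuned gradient descent has rate $1/T$. We show that this gap is unavoidable on smooth non-convex functions in high dimension, for rules that see only noisy loss values. Even with exact gradients, any better exponent costs a power of the ratio between the largest and smallest learning rates. The proof rests on a result about schedules without feedback. For bounded functions whose smoothness constant is known within a factor $2^K$, the best randomized schedule has rate $2^{-\Theta(\log^2T/K)}$, provided $100\log T\le K\le\log^2T/\log\log T$. Finally, we give a bandit algorithm with rate $\widetilde{\mathcal O}(1/T+\nu/\sqrt T)$ under strong growth, for fresh loss evaluations with bounded noise of known level $\nu$. With exact gradients and polylogarithmic $K\ge\log^2T$, this is optimal up to logarithmic factors.

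## 1 INTRODUCTION

We seek a point with a small gradient of an $L$-smooth function $f:\mathbb R^d\to\mathbb R^+$, which need not be convex. The available operation is the step
$$x_{t+1}=x_t-\gamma_tg_t,$$
where $g_t$ is the gradient at $x_t$ or an unbiased estimate of it. The constant $L$ is unknown. The user supplies an interval $[\underline\gamma,\overline\gamma]$ that contains a good learning rate, and hopes to pay only logarithmically for its width.

Grid search achieves this. With exact gradients, it reaches a squared gradient norm of $\widetilde{\mathcal O}(1/T)$ (Attia & Koren, 2024; Khaled & Jin, 2024; Zhao et al., 2026). These methods select their output by estimating gradient norms. Alice (Anonymous, 2027) uses only losses: it lets EXP3 choose each $\gamma_t$ from the loss observed after a step. Its guarantee is $\widetilde{\mathcal O}(T^{-1/2})$, even when the gradients are exact. Since all the losses come from one smooth function, one might expect the adversarial model to be wasteful and the rate to be improvable.

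In this paper, we determine how much improvement is possible.

* **Noisy losses force Alice's exponent** on wide intervals (Theorem 3 and Corollary 1). This holds for every rule that sees only loss values, including rules that reject steps, restart or compare parallel runs.
* **Without feedback, there is a threshold** near $\log(\overline\gamma/\underline\gamma)=\log^2T$. We prove a lower bound for all randomized schedules on bounded functions, and give a schedule whose rate has the same form (Theorems 1 and 2).
* **The slow term is due to the noise in the losses.** With fresh or exact evaluations, a different bandit algorithm replaces the size of the losses in Alice's $T^{-1/2}$ term by their noise level (Theorem 4).

The lower bounds are the main contribution. To our knowledge, they are the first to show a polynomial price for unknown smoothness that applies to all such rules. Appendix A compares them with earlier work.

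## 2 SETTING

Throughout, $\log$ is in base 2, and $c>0$ denotes an absolute constant that may change between occurrences.

### 2.1 Assumptions

Rescaling $x$ lets us take $\underline\gamma=1$. We write $\overline\gamma=2^{K-1}$, and $\gamma(i)=2^{i-1}$ for $i\in[\![1,K]\!]$.

**Assumption 1.** *The function $f$ is non-negative, $\nabla f$ is $L$-Lipschitz, and $1/L\in[\underline\gamma,\overline\gamma]$.*

Non-negativity and smoothness give $\|\nabla f\|^2\le2Lf$. Our lower bounds use exact gradients. Theorem 4 also allows stochastic gradients, under the growth condition used for Alice.

**Assumption 2.** *Given the past, $g_t$ has mean $\nabla f(x_t)$ and is independent of the learning rate drawn in round $t$. Moreover,*
$$\mathbb E\sum_{t<T}\|g_t\|^2\le\alpha\,\mathbb E\sum_{t<T}\|\nabla f(x_t)\|^2+\beta .$$

### 2.2 Schedules and tuners

**Definition 1.** *A schedule is a sequence $w=(\gamma_0,\dots,\gamma_{n-1})$ of real numbers in $[\underline\gamma,\overline\gamma]$, with $0\le n\le T$. We denote by $x(w)$ the point that gradient descent reaches from $x_0$ with these rates.*

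A step with rate zero is simply omitted. Random schedules may have random length, so they include returning a uniformly chosen iterate.

**Definition 2.** *A tuner with $N$ evaluations adaptively names at most $N$ schedules and, for each such $w$, observes an estimate of $f(x(w))$. It then returns a schedule $\widehat w$. It may be randomized, and it observes nothing else.*

Write $f=\mathbb E_\xi f_\xi$. With *fresh evaluations*, each answer is $f_\xi(x(w))$ for a new sample $\xi$. With a *fixed reference*, one sample $\xi'$ is used for all answers.

When gradients are exact, all four variants of Alice are fixed-reference tuners with $N\le3T$. Grid search by loss and successive halving over schedules (Jamieson & Talwalkar, 2016) are also tuners. Armijo's rule and AdaGrad are not, because they use gradient norms.

### 2.3 The convergence bound of Alice

Alice's analysis assumes that regret on $f_{\xi'}$ controls regret on $f$, up to a factor $\kappa$ and an additive term $\delta$ (Anonymous, 2027, Assumption 7). For grid base 2, $\kappa=1$, $\delta=\beta=0$ and $1/(L\alpha)\in[\underline\gamma,\overline\gamma]$, Corollary 1(i) of that paper gives
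$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le4L\alpha\left(\frac{f(x_0)}T+\mathsf B_T\sqrt{\frac{K\ln K}T}\right).\tag{1}$$
If $f_{\xi'}$ takes values in $[f_-,f_+]$ with $f_->0$, then $\mathsf B_T\le f_+^2/f_-+f_+$. For bounded gradients and $\beta$ proportional to $T$, part (ii) of that corollary gives the rate $T^{-1/4}$.

## 3 SCHEDULES WITHOUT FEEDBACK

If $f$ varies by much less than $\nu/\sqrt N$, then $N$ evaluations with noise $\nu$ reveal almost nothing about it. We therefore begin with schedules chosen independently of $f$.

### 3.1 Lower bound

**Theorem 1.** *Let $T$ exceed an absolute constant, let $100\log T\le K\le T$, and let $\Delta>0$. For every random schedule $w$, there are $L$, $x_0$ and a function $f:\mathbb R^d\to[0,\Delta]$ satisfying Assumption 1, with $d=\mathcal O(T2^K)$, such that*
$$\mathbb P\Big(\|\nabla f(x(w))\|^2\ge cL\Delta\Big)\ \ge\ p:=\frac{2^{-800\log^2T/K}}{48K^2}.$$

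Every point satisfies $\|\nabla f\|^2\le2L\Delta$. Thus, for $K=\lceil\log^2T\rceil$, no schedule improves on the trivial guarantee by more than a factor $\mathcal O(\log^4T)$. A user who knows $L$ improves on it by a factor $T$. A condition $K\gtrsim\log T$ is needed, since always using $\underline\gamma$ gives $2^KL\Delta/T$.

The hard function holds the iterate at a saddle in one coordinate and pushes it off shortly before the schedule ends. The output then lies on a steep slope. The difficulty is that the end of the schedule is random.

We give the function two abilities. It records the past learning rates approximately, so it can time the push using the conditional law of the remaining steps. It also restores the saddle each time the learning rates add up to about $\mathrm{poly}(T)/L$, so earlier mistakes cost nothing. To defeat every $L$, a schedule must hide its end at about $K/\log T$ separate scales. A schedule of length $T$ has only a factor $T$ of uncertainty to divide among them. Appendix B gives the proof.

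### 3.2 A matching schedule

**Algorithm 1** Blocks with heavy-tailed rates

1. Set $m=\lfloor\frac12\log T\rfloor$ and $q=2^{-m/(K+m)}$.
2. Draw $J$ uniformly from $[\![0,2^m-1]\!]$.
3. Repeat $J$ times: draw an independent integer $G\ge1$ with $\mathbb P(G>i)=q^i$, and take $2^m$ steps with rate $\gamma(\min\{K,\max\{1,G-m\}\})$.

**Theorem 2.** *Let $T\ge16$ and $K\ge\log T$. For every $f:\mathbb R^d\to[0,\Delta]$ satisfying Assumption 1, the schedule $w$ of Algorithm 1 satisfies*
$$\mathbb E\|\nabla f(x(w))\|^2\le20\,L\Delta\,2^{-\log^2T/(24K)}.$$

The proof is in Appendix C. When $100\log T\le K\le\log^2T/\log\log T$, the factor $K^{-2}$ of Theorem 1 is absorbed in the exponent. In this range, the best worst-case value of $\mathbb E\|\nabla f(x(w))\|^2/(L\Delta)$ is therefore
$$2^{-\Theta(\log^2T/K)}.$$

## 4 LOWER BOUND FOR TUNERS

**Theorem 3.** *Let $T$ and $K$ be as in Theorem 1, and let $\nu>0$. Consider a tuner with $N\ge1$ evaluations that uses either fresh evaluations, or a fixed reference and a finite set of rates. There are $L$, $x_0$ and $f=\mathbb E_\xi f_\xi$ satisfying Assumption 1 such that:*

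* *$2\nu\le f\le3\nu$ and $|f_\xi-f|\le\nu$ everywhere;*
* *$\mathbb E_\xi\nabla f_\xi=\nabla f$ everywhere, and $\nabla f_\xi=\nabla f$ at every point the tuner can reach;*
* *the output satisfies*
$$\mathbb E\|\nabla f(x(\widehat w))\|^2\ \ge\ \frac{c\,2^{-1200\log^2T/K}}{K^3}\cdot\frac{L\nu}{\sqrt N}.$$

With fresh evaluations, the noise is just a random additive constant, so each $f_\xi$ is $L$-smooth. With a fixed reference, each $f_\xi$ is differentiable but need not be $L$-smooth, as Alice's assumptions allow.

The fixed-reference instance satisfies all the hypotheses of (1) for the plain variant $\text{Alice}^{\mathsf P}$, with $\alpha=\kappa=1$, $\beta=\delta=0$ and $\mathsf B_T\le20\nu$ (Appendix D). Hence, for $K=\lceil\log^2T\rceil$, no tuner with $\mathcal O(T)$ evaluations improves on (1) by more than logarithmic factors on these instances.

**Corollary 1.** *Fix $\epsilon\in(0,1/2]$. Suppose that, for all $T$ and $K$, some tuner as in Theorem 3 with $3T$ evaluations guarantees*
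$$\mathbb E\|\nabla f(x(\widehat w))\|^2\le\Phi(K)\,L\nu\,T^{-1/2-\epsilon}$$
*on all instances satisfying Assumption 1 and the first two properties of that theorem. Then $\Phi(K)\ge(\overline\gamma/\underline\gamma)^{\epsilon^2/5000}$ for all large $K$.*

In other words, $1/2$ is the best exponent compatible with a polylogarithmic dependence on the width of the interval.

## 5 A MATCHING BANDIT ALGORITHM

Theorem 3 scales with the noise $\nu$, whereas (1) scales with the size of the losses. We now show that the former dependence can be attained.

**Assumption 3.** *Constants $B>0$ and $\nu\in[0,B]$ are known, and $f(x_0)\le B$. Given the past, an evaluation at $x$ has mean $f(x)$ and variance at most $\nu^2$, and lies within $B$ of $f(x)$.*

This covers fresh evaluations with bounded noise, and an exact reference. It does not cover an arbitrary fixed noisy reference.

### 5.1 The algorithm

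We use log-barrier mirror descent with a second-order correction, as in Wei & Luo (2018). The last observed loss serves as a baseline, as in Bubeck et al. (2019). Define
$$D(u,p)=\sum_{i=1}^K\Big(\frac{u_i}{p_i}-1-\ln\frac{u_i}{p_i}\Big),\qquad H=K\ln T+5,\qquad \eta=\min\Big\{\frac1{180B},\sqrt{\frac H{6\nu^2T}}\Big\}.$$

**Algorithm 2** Log-barrier selection of the learning rate

Let $p_0$ be uniform, and let $Y_0$ be an evaluation at $x_0$. For $t=0,\dots,T-1$:

1. Draw $I_t\sim p_t$, and evaluate the loss at $\widehat x=x_t-\gamma(I_t)g_t$.
2. If the answer exceeds $2B$, set $x_{t+1}=x_0$. Otherwise, set $x_{t+1}=\widehat x$.
3. Obtain a new evaluation $Y_{t+1}$ at $x_{t+1}$.
4. Form $\widetilde p$ by multiplying coordinate $I_t$ of $p_t$ by $e^{-\eta(Y_{t+1}-Y_t)}$.
5. Let $p_{t+1}$ minimize $D(\cdot,\widetilde p)$ over probability vectors.

### 5.2 Convergence guarantees

**Theorem 4.** *Let $f\ge0$ be $L$-smooth, and suppose that Assumptions 2 and 3 hold. Put $\mathcal R=180BH+5\nu\sqrt{HT}$. For every $\gamma\in[\underline\gamma,\overline\gamma]$ with $\gamma\le1/(L\alpha)$, Algorithm 2 satisfies*
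$$\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{8\mathcal R}\gamma+3L\gamma\beta .$$

With exact losses and $\gamma=1/(L\alpha)$, the rate $\sqrt{K\ln K/T}$ of (1) becomes $K\ln T/T$.

**Corollary 2.** ***(i)*** *Consider exact gradients, tuners with $3T$ fresh evaluations, and instances satisfying Assumptions 1 and 3 with $3\nu\le B$. Suppose that $\log^2T\le K\le\log^AT$ for a fixed $A$. For large $T$, the best worst-case value of $\mathbb E\|\nabla f(x(\widehat w))\|^2/L$ is, up to polylogarithmic factors,*
$$\frac BT+\frac\nu{\sqrt T}.$$

***(ii)*** *Let $f\ge0$ be $L$-smooth, let Assumption 3 hold, and let the gradient samples be unbiased with variance at most $\sigma^2$. Suppose that $T$ is a square and that $\min\{1/L,\sqrt{BH/(L\sigma^2)}\}\in[\underline\gamma,\overline\gamma]$. With $T$ gradient samples and at most $3T$ evaluations, a mini-batch version of Algorithm 2 returns a point $x$ with*
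$$\mathbb E\|\nabla f(x)\|^2=\mathcal O\Big(\frac{LBH+\sigma\sqrt{LBH}}{\sqrt T}\Big).$$

Under Assumption 3, part (ii) improves the exponent $1/4$ of Alice's second bound to $1/2$. That exponent is optimal for stochastic first-order methods (Arjevani et al., 2023). The proofs are in Appendix E.

## 6 CONCLUSION

When a learning rate must be found in a wide interval from noisy losses alone, the exponent given by the adversarial bandit reduction is optimal. Accurate losses or gradient norms restore the rate $\widetilde{\mathcal O}(1/T)$.

Our lower bounds are asymptotic and use non-convex functions in very high dimension. Their constants do not cover the grid sizes used in practice. The exact dependence on $K$ in Theorem 3 remains open, as does the case of a fixed reference that is itself $L$-smooth.

## REPRODUCIBILITY STATEMENT

The results are theoretical. Appendices B to E prove all the theorems and corollaries.

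## A RELATION TO EARLIER WORK

**Unknown smoothness.** The closest lower bound is due to Yang et al. (2023). They show that the schedule $\eta/\sqrt{t+1}$ incurs a factor exponential in $(\eta L)^2$, because its first steps blow up the objective. Hübler et al. (2024) develop a framework for parameter-agnostic lower bounds, in the context of relaxed smoothness. Theorem 1 covers all randomized schedules in the given interval, and holds for bounded functions, on which no blow-up is possible.

**Other lower bounds.** With exact gradients, the general first-order lower bound is of order $1/T$ (Carmon et al., 2020). The $T^{-1/2}$ bounds of Drori & Shamir (2020) and Arjevani et al. (2023) come from gradient noise, which is absent in Theorem 3. Carmon & Hinder (2024) study unknown distance and Lipschitz constants in stochastic convex problems. Lower bounds for predetermined steps on convex functions appear in Arjevani & Shamir (2016), Ma & Chen (2026) and Tsai et al. (2026).

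**Techniques.** A non-convex function that recognizes one prescribed schedule appears in the "combination lock" of Agarwal et al. (2021). Our function instead implements a stopping rule against a distribution of schedules. The passage from Theorem 1 to Theorem 3 is the standard Hellinger argument. Theorem 4 combines the bandit techniques credited in Section 5.1 with Alice's comparison to a single step at a fixed rate. Other reductions from step-size selection to online learning, which use gradient feedback, include Zhuang et al. (2019) and Zhang et al. (2026).

## B PROOF OF THEOREM 1

### B.1 Notation and regular schedules

Set
$$\theta=T^{-3},\qquad S=T2^K,\qquad k=\Big\lfloor\frac K{100\log T}\Big\rfloor\ge1,\qquad a_j=2^{\lceil K/2\rceil}\,T^{8+6j}\quad(0\le j\le k+1).$$
Then $a_j=\theta^2a_{j+1}$. Since $(14+6k)\log T\le K/5$, we have $a_{k+1}\le2^{K-1}$. Put $Q=(8T)^{2/k}$. From $k\ge K/(200\log T)$ we get
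$$Q\le2^{800\log^2T/K}.$$

For an offset $\omega\in[0,a_{k+1})$ and a schedule of length $n$, define
$$\tau_t=\omega+\sum_{s<t}\gamma_s\in[0,S],\qquad R_t=\tau_n-\tau_t\qquad(0\le t\le n).$$
We call $\tau_t$ the *clock* and $R_t$ the *remaining time*. The *history* at index $t$ is $u_t=(\lfloor\tau_0\rfloor,\dots,\lfloor\tau_t\rfloor)$. All rates are at least 1, so a history is a strictly increasing sequence in $[\![0,S]\!]$. There are finitely many such sequences.

A schedule is *regular* if the fractional part of $\tau_t/b$ lies in $[\theta,1-\theta]$ for all $t\le n$ and all $b\in\{1,a_1,\dots,a_{k+1}\}$. Each such $b$ divides $a_{k+1}$. For uniform $\omega$, a given schedule is therefore irregular with probability at most $2\theta(T+1)(k+2)\le1/2$. By averaging, we fix $\omega$ so that $w$ is regular with probability at least $1/2$.

Given an integer $b$, the *epoch* of index $t$ is $m_t=\lfloor\tau_t/b\rfloor$. It is determined by the last entry of $u_t$, and we also write it $m(u_t)$. The *final epoch* is $m_n$. For a regular schedule and $b\in\{a_1,\dots,a_{k+1}\}$,
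$$R_t\le\theta b\ \Longrightarrow\ m_t=m_n\ \Longrightarrow\ R_t<b.\tag{2}$$

### B.2 Predicting the end of a schedule

**Lemma 1.** *At least one of the following holds.*

***(a)*** *With probability at least $1/4$, the schedule is regular and no $R_t$ lies in $[a_0,a_1]$.*

***(b)*** *There are $j\in[\![1,k]\!]$ and a set $Z$ of histories with the following property, for epochs of length $b=a_{j+1}$. With probability at least $1/(16Q)$, the schedule is regular, exactly one index $t$ of the final epoch has $u_t\in Z$, and this index has $R_t\in[a_0,a_j]$.*

*Proof.* Suppose that (a) fails. Then, with probability at least $1/4$, the schedule is regular and some $R_t$ lies in $[a_0,a_1]$.

For a history $u$ with $t+1$ entries and $1\le j\le k+1$, let
$$\mu_j(u)=\mathbb P\big(w\text{ is regular},\ n\ge t,\ u_t=u,\ R_t\in[a_0,a_j]\big).$$
This is non-decreasing in $j$. At most $T$ indices have positive remaining time, so $\sum_u\mu_{k+1}(u)\le T$.

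Call $u$ *rare* if $\mu_1(u)\le\mu_{k+1}(u)/(8T)$. The rare histories have total $\mu_1$-mass at most $1/8$. Hence, with probability at least $1/8$, the schedule is regular and some $t$ has $R_t\in[a_0,a_1]$ and $u_t$ not rare.

If $u$ is not rare, the $k$ ratios $\mu_{j+1}(u)/\mu_j(u)$ are at least 1 and have product less than $8T$. At least half of them are thus at most $Q$. Define
$$U_j=\{u:\mu_{j+1}(u)\le Q\mu_j(u)\}.$$
By averaging, there is $j\in[\![1,k]\!]$ for which the event
$$\mathcal E=\{w\text{ is regular, and some }t\text{ has }R_t\in[a_0,a_1]\text{ and }u_t\in U_j\}$$
has probability at least $1/16$.

Take $b=a_{j+1}$. Let $Z$ consist of the histories $u\in U_j$ that have no proper prefix $u'\in U_j$ with $m(u')=m(u)$. Along any schedule, each epoch contains at most one index with $u_t\in Z$.

On $\mathcal E$, the index $t$ lies in the final epoch, by (2). Let $t'\le t$ be the first index of that epoch with $u_{t'}\in U_j$. Then $u_{t'}\in Z$ and $R_{t'}\in[a_0,a_{j+1}]$. It follows that $\sum_{u\in Z}\mu_{j+1}(u)\ge1/16$. Since $Z\subseteq U_j$,
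$$\sum_{u\in Z}\mu_j(u)\ge\frac1{16Q}.$$
The events counted in this sum are disjoint. Indeed, $R_t\le a_j$ places $t$ in the final epoch by (2), and that epoch has at most one index with $u_t\in Z$. Their union is the event in (b). ∎

### B.3 A smooth function that implements the prediction

Fix a smooth, compactly supported $\psi:\mathbb R\to\mathbb R$ with $\psi(s)=s$ on $[-4,4]$. Let $\phi:\mathbb R\to[0,1]$ be smooth, with support inside $(0,1)$, equal to 1 on $[\theta,1-\theta]$, and with $|\phi'|=\mathcal O(1/\theta)$ and $|\phi''|=\mathcal O(1/\theta^2)$.

The construction depends on an epoch length $b\in\{a_1,\dots,a_{k+1}\}$, a set $Z$ of histories and a number $\ell\in[T,\theta^2b]$. Put
$$\delta_1=\frac\theta{\sqrt{\ell S}},\qquad\delta_2=\frac{\delta_1}\ell .$$
The variables are two scalars $z,y$ and two vectors $r,v$ indexed by $[\![0,S]\!]$.

For a history $u=(i_0,\dots,i_t)$, let $A_u$ be the closed convex set of pairs $(z,r)$ such that
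$$z\sqrt{\ell S}-i_t\in[\theta,1-\theta],\qquad r_i\ge\delta_2\ \text{ for }i\in\{i_0,\dots,i_{t-1}\},\qquad r_i=0\ \text{ otherwise}.$$
The sets of two distinct histories are at distance at least $\delta_2$. If the last entries differ, the $z$-coordinates differ by at least $2\delta_1\ge\delta_2$. Otherwise, some $r_i$ differs by at least $\delta_2$. Define
$$\chi_u(z,r)=\Big(1-9\,\mathrm{dist}\big((z,r),A_u\big)^2/\delta_2^2\Big)_+^2 .$$
These functions have disjoint supports. On $A_u$ we have $\chi_u=1$ and $\nabla\chi_u=0$, and $\chi_u$ vanishes near every other $A_{u'}$.

Let $F=-(F_1+F_2+F_3+F_4)$, where
$$\begin{aligned}
F_1&=\psi\big(z\sqrt{\ell/S}\big),\\
F_2&=\delta_1^2\sum_{i=0}^S\phi\big(z\sqrt{\ell S}-i\big)\,\psi(r_i/\delta_1),\\
F_3&=\delta_2^2\sum_{u\in Z}\chi_u(z,r)\,\psi\big(v_{m(u)}/\delta_2\big),\\
F_4&=\sum_{m=0}^S\phi\big(y\sqrt{\ell/b}-m\big)\Big[\psi\big(y\sqrt{\ell/b}-m\big)+\tfrac12\psi(v_m)^2\Big].
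\end{aligned}$$
The term $F_1$ drives the clock, and $F_2$ records the history. The term $F_3$ gives the push, and $F_4$ supplies a new unstable coordinate $v_m$ in each epoch.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that $|F|\le C_0$ and $F$ is $C_0$-smooth.*

*Proof.* Say that a function has *scale* $s$ if it is $\mathcal O(1)$, its gradient is $\mathcal O(1/s)$, and its gradient is $\mathcal O(1/s^2)$-Lipschitz. Scale $s$ implies every smaller scale. A product of two functions of scale $s$ has scale $s$.

The term $F_1$ has scale 1, because $\ell\le S$. In a summand of $F_2$, both factors have scale $\delta_1$.

The squared distance to a closed convex set has a 2-Lipschitz gradient, whose norm is twice the distance. So $\chi_u$ has scale $\delta_2$, as does the other factor in $F_3$.

In $F_4$, the first factor has scale $\theta\sqrt{b/\ell}\ge1$, and the bracket has scale 1.

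Thus every summand, with its prefactor, is $\mathcal O(1)$ and $\mathcal O(1)$-smooth. Within each of the three finite sums, the closed supports are disjoint. Each point therefore has a neighborhood on which at most one summand is non-zero, so the same bounds hold for the sums. ∎

**Lemma 3.** *Run gradient descent on $F$ with rates $\gamma_t/\ell$, starting from $z=\omega/\sqrt{\ell S}$, $y=\omega/\sqrt{\ell b}$, $r=0$ and any $v$. If the schedule is regular, then at every index $t\le n$,*
$$z=\frac{\tau_t}{\sqrt{\ell S}},\qquad y=\frac{\tau_t}{\sqrt{\ell b}},\qquad(z,r)\in A_{u_t},\tag{3}$$
*and*
$$-\partial_{v_m}F=\mathbb 1[m=m_t]\Big(\psi(v_m)\psi'(v_m)+\mathbb 1[u_t\in Z]\,\delta_2\,\psi'(v_m/\delta_2)\Big).\tag{4}$$

*Proof.* Relation (3) holds at $t=0$. Suppose that it holds at $t$, and let $i_t=\lfloor\tau_t\rfloor$.

By regularity, the only non-zero factors $\phi$ are those with $i=i_t$ and $m=m_t$, and both equal 1. All factors $\phi$ and $\chi_u$ have zero gradient at the current point, and $\chi_u=\mathbb 1[u=u_t]$. This gives (4). Since $r_{i_t}=0$, it also gives
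$$-\partial_zF=\sqrt{\ell/S},\qquad-\partial_yF=\sqrt{\ell/b},\qquad-\partial_{r_i}F=\delta_1\mathbb 1[i=i_t].$$
The next step adds $\gamma_t/\sqrt{\ell S}$ to $z$ and $\gamma_t/\sqrt{\ell b}$ to $y$. It sets $r_{i_t}=\gamma_t\delta_2\ge\delta_2$ and leaves the other $r_i$ unchanged. Hence (3) holds at $t+1$. ∎

### B.4 Conclusion of the proof

We first show that, for suitable parameters, $\|\nabla F\|\ge1$ at the last iterate with probability at least $p$. Write $v_*$ for the coordinate $v_{m_n}$ of the final epoch. By (4), it keeps its initial value until that epoch begins.

**Case (a) of Lemma 1.** Take $b=a_1$, $\ell=a_0$ and $Z=\emptyset$, and initialize every $v_m$ to 1. On the event in (a), let $t$ be the first index of the final epoch. By (2), $R_t<a_1$, and hence $R_t<a_0=\ell$. By (4), the final value of $v_*$ is
$$\prod_{t\le s<n}(1+\gamma_s/\ell)\in[1,e].$$
So $\|\nabla F\|\ge1$ with probability at least $1/4\ge p$.

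**Case (b) of Lemma 1.** Take $b=a_{j+1}$ and the set $Z$ of the lemma, and initialize $v=0$. We will choose $\ell\in[T,a_j]$.

Fix a schedule in the event in (b), and let $t$ be its distinguished index. We have $t<n$, because $R_t>0$. By (4), $v_*$ is zero up to index $t$, and equals $\gamma_t\delta_2/\ell$ at index $t+1$. As long as $v_*\le4$, each later step $s$ multiplies it by $1+\gamma_s/\ell$. Define
$$V(\ell)=\theta S^{-1/2}\ell^{-5/2}\,\gamma_t\prod_{t<s<n}(1+\gamma_s/\ell).$$
If $V(\ell)\in[1,4]$, then $V(\ell)$ is the final value of $v_*$, and (4) gives $\|\nabla F\|\ge1$.

The function $V$ is continuous and strictly decreasing. Since $\gamma_t\ge1$ and $\ell\ge1$, we have $\gamma_t\prod_{t<s<n}(1+\gamma_s/\ell)\ge R_t/\ell$. Using $a_0\le R_t\le a_j$, we get
$$V(T)\ge\theta S^{-1/2}T^{-7/2}a_0\ge T\ge4,\qquad V(a_j)\le e\,\theta S^{-1/2}a_j^{-3/2}<1 .$$
Next, we use $x/(1+x)\le\ln(1+x)$. Wherever $\ell\in[T,a_j]$ and $V(\ell)\le4$,
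$$-\frac{d\ln V}{d\ln\ell}=\frac52+\sum_{t<s<n}\frac{\gamma_s/\ell}{1+\gamma_s/\ell}\le\frac52+\ln\big(4\theta^{-1}S^{1/2}\ell^{5/2}\big)\le3K .$$
So the values of $\ln\ell$ with $V(\ell)\in[1,4]$ form an interval of length at least $1/(3K)$. It lies inside $[\ln T,\ln a_j]$, which has length at most $K$.

A uniform choice of $\ln\ell$ in $[\ln T,\ln a_j]$ thus succeeds with probability at least $1/(3K^2)$, for each schedule in the event. By Fubini's theorem, some fixed $\ell$ succeeds with probability at least $1/(48QK^2)\ge p$ over the schedule.

**Rescaling.** In either case, put $h=\Delta/(2C_0)$ and
$$f(x)=h\Big(C_0+F\big(x/\sqrt{h\ell}\big)\Big),\qquad L=C_0/\ell .$$
Then $f$ is $L$-smooth and takes values in $[0,\Delta]$. For $T\ge C_0$, we have $1/L\in[1,2^{K-1}]$. In the variable $x/\sqrt{h\ell}$, gradient descent on $f$ with rates $\gamma_t$ is gradient descent on $F$ with rates $\gamma_t/\ell$. Finally,
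$$\|\nabla f\|^2=\frac{L\Delta}{2C_0^2}\,\|\nabla F\|^2 .\qquad∎$$

## C PROOF OF THEOREM 2

Consider $M$ steps from a point $x$ at a rate $\gamma\le1/L$. Each step decreases $f$ by at least $\gamma/2$ times the squared gradient norm. It also multiplies the gradient norm by at least $1-\gamma L$. If $M\gamma\ge1/L$, the total decrease is therefore at least
$$\frac\gamma2\sum_{s<M}(1-\gamma L)^{2s}\|\nabla f(x)\|^2\ge\frac{1-e^{-2}}{4L}\|\nabla f(x)\|^2\ge\frac{\|\nabla f(x)\|^2}{5L}.\tag{5}$$

Let $j$ be the largest index with $\gamma(j)\le1/L$, so that $2^j>1/L$. A block of Algorithm 1 is of one of three types.

* If $G\le j$, its rate is at most $1/L$, and $f$ does not increase.
* If $j<G\le j+m$, its rate lies in $[2^{j-m},1/L]$, and (5) applies. This has probability $q^j(1-q^m)$.
* If $G>j+m$, then $f$ increases by at most $\Delta$. This has probability $q^{j+m}$.

Imagine running $2^m$ blocks. Then $x(w)$ is distributed as the starting point of a uniformly chosen block. Summing the expected changes of $f$ and dividing by $2^m$ gives
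$$\frac{q^j(1-q^m)}{5L}\,\mathbb E\|\nabla f(x(w))\|^2\le\Delta\big(2^{-m}+q^{j+m}\big)\le2\Delta q^{j+m},$$
where we used $2^{-m}=q^{K+m}$.

If $q^m\le1/2$, this gives $\mathbb E\|\nabla f(x(w))\|^2\le20L\Delta q^m$. Otherwise, the same bound follows from $\|\nabla f\|^2\le2L\Delta$. To finish, note that $q^m=2^{-m^2/(K+m)}$, with $m\ge\frac14\log T$ and $K+m\le\frac32K$. ∎

## D PROOFS OF THEOREM 3 AND COROLLARY 1

### D.1 Fresh evaluations

Let $\zeta$ have density $\varrho(s)=\cos^2(\pi s/2)$ on $[-1,1]$. It has mean zero. The function $\sqrt\varrho$ is Lipschitz on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. Hence $\|\sqrt{\varrho(\cdot-a)}-\sqrt\varrho\|_2^2\le\pi^2a^2/4$, which is equivalent to
$$\int\sqrt{\varrho(s-a)\varrho(s)}\,ds\ge1-\frac{\pi^2a^2}8.\tag{6}$$

Let $\mathbb P_0$ be the law of the tuner's random seed and answers when each answer is an independent copy of $2\nu+\nu\zeta$. Under $\mathbb P_0$, the output $\widehat w$ is a random schedule that does not depend on any objective.

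Set $h=\nu\sqrt{p/N}/\pi$, and apply Theorem 1 to this schedule with $\Delta=h/2$. We obtain $L$ and a function $f^0$ such that the set
$$\mathcal W=\{w:\|\nabla f^0(x(w))\|^2\ge cLh\}$$
satisfies $\mathbb P_0(\widehat w\in\mathcal W)\ge p$.

Take $f=2\nu+f^0$ and $f_\xi=f+\nu\zeta$. Let $\mathbb P_1$ be the law of the seed and answers on this instance. Given any past, the two laws of the next answer are translates of each other by at most $h$. Integrating out the answers from last to first and using (6), we get
$$\int\sqrt{d\mathbb P_0\,d\mathbb P_1}\ge\Big(1-\frac{\pi^2h^2}{8\nu^2}\Big)^N\ge1-\frac p8 .$$
So $\|\sqrt{d\mathbb P_0}-\sqrt{d\mathbb P_1}\|_2\le\sqrt p/2$. By the triangle inequality in $L^2$,
$$\sqrt{\mathbb P_1(\widehat w\in\mathcal W)}\ge\sqrt p-\frac{\sqrt p}2=\frac{\sqrt p}2 .$$
Therefore $\mathbb E\|\nabla f(x(\widehat w))\|^2\ge cL\nu p^{3/2}/\sqrt N$, as claimed. ∎

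### D.2 Fixed reference

We may assume that the tuner never names a schedule twice, since it can store its answers. Define $\mathbb P_0$ and $f^0$ as above. There are now finitely many schedules, and we first make them reach distinct points.

Add a coordinate $s$, initialized at 1. Add to $f$ the term $\lambda(C-\psi(s)^3/3)$, where $C=\max|\psi|^3/3$. For small $\lambda>0$, this term is $L$-smooth and takes values in $[0,h/2]$. Moreover, $s$ stays in $[1,4]$ and evolves by $s\leftarrow s+\lambda\gamma_ts^2$.

After a schedule $w$, the value of $s$ is a polynomial $P_w(\lambda)$ with non-negative coefficients and constant term 1. These polynomials are distinct. Only the empty schedule gives a constant. If appending $\gamma$ to $w$ and $\gamma'$ to $w'$ gives the same polynomial, then
$$P_w-P_{w'}=\lambda\big(\sqrt{\gamma'}P_{w'}-\sqrt\gamma P_w\big)\big(\sqrt{\gamma'}P_{w'}+\sqrt\gamma P_w\big).$$
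Unless the middle factor is zero, the right side has larger degree than the left. So that factor is zero, which gives $P_w=P_{w'}$ and $\gamma=\gamma'$. By induction, $w=w'$.

We choose a small $\lambda$ at which all the polynomials take different values. The map $w\mapsto x(w)$ is then injective.

Take smooth functions $\varphi_w$ with values in $[0,1]$ and disjoint supports, each equal to 1 near $x(w)$. For independent copies $\xi=(\zeta_w)_w$ of $\zeta$, define
$$f_\xi=f+\nu\sum_w\zeta_w\varphi_w .$$
The first two properties of Theorem 3 hold. Distinct schedules receive independent errors, so the answers have the same law as fresh evaluations. We still have $|f-2\nu|\le h$, and the extra coordinate can only increase the gradient norm. The argument of Appendix D.1 therefore applies unchanged. ∎

**The hypotheses of (1).** In $\text{Alice}^{\mathsf P}$, the rate $\gamma_t$ depends only on internal randomness and on the errors $\zeta_w$ of schedules of length at most $t$. Both $x_{t+1}$ and the comparison point $x_t-\widetilde\gamma\nabla f(x_t)$, for a grid rate $\widetilde\gamma$, correspond to schedules of length $t+1$. At both points, $f_{\xi'}$ and $f$ thus have the same expectation. So Assumption 7 of Anonymous (2027) holds with $\kappa=1$ and $\delta=0$. Gradients are exact along the trajectory, so $\alpha=1$ and $\beta=0$. Since $\nu\le f_{\xi'}\le4\nu$, we have $\mathsf B_T\le20\nu$.

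### D.3 Proof of Corollary 1

Take $T=2^{\lfloor\epsilon K/2400\rfloor}$. For large $K$, Theorem 3 applies, and $2^{-1200\log^2T/K}\ge T^{-\epsilon/2}$. Hence
$$\Phi(K)\ge cK^{-3}T^{\epsilon/2}\ge cK^{-3}2^{\epsilon^2K/4800}.$$
For large $K$, this exceeds $2^{\epsilon^2K/5000}$. ∎

## E PROOFS OF THEOREM 4 AND COROLLARY 2

### E.1 Proof of Theorem 4

**Bounded iterates.** If the algorithm returns to $x_0$, then $f(\widehat x)>B\ge f(x_0)$. Otherwise, $f(\widehat x)\le3B$. In both cases,
$$f(x_{t+1})\le\min\{f(\widehat x),3B\}.\tag{7}$$
It follows that $\|\nabla f(x_t)\|^2\le6LB$ and $|Y_{t+1}-Y_t|\le5B$.

**The bandit inequality.** Fix $j$ with $\widetilde\gamma:=\gamma(j)\in(\gamma/2,\gamma]$. Let $u=(1-1/T)e_j+p_0/T$, where $e_j$ is the $j$-th basis vector. Then $D(u,p_0)\le K\ln T$.

The Pythagorean inequality for Bregman projections gives $D(u,p_{t+1})\le D(u,\widetilde p)$. By the definition of $\widetilde p$,
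$$D(u,p_{t+1})-D(u,p_t)\le\frac{u_{I_t}}{p_t(I_t)}\Big(e^{\eta(Y_{t+1}-Y_t)}-1\Big)-\eta(Y_{t+1}-Y_t).$$
Let $\mathcal F_t$ be the past up to and including $Y_t$, and put
$$h_t(i)=\mathbb E\big[e^{\eta(Y_{t+1}-Y_t)}-1\,\big|\,\mathcal F_t,\,I_t=i\big]\in[-2,2].$$
The first term on the right has conditional mean $\sum_iu_ih_t(i)\le h_t(j)+4/T$. The second term telescopes, and $\eta\,\mathbb E[Y_0-Y_T]\le\eta B\le1$. Since $D\ge0$, summing over $t$ gives
$$-\sum_{t<T}\mathbb E\,h_t(j)\le H.\tag{8}$$

**The comparison step.** Let
$$X=-\widetilde\gamma\langle\nabla f(x_t),g_t\rangle,\qquad W=\tfrac L2\widetilde\gamma^2\|g_t\|^2,\qquad M=\min\{X+W,3B\}.$$
Suppose that $I_t=j$. Smoothness and (7) give $-3B\le f(x_{t+1})-f(x_t)\le M$. Hence $|M|\le|X|+\min\{W,3B\}$. Since $X^2\le12BW$, we obtain
$$M^2\le2X^2+6BW\le30BW.$$

Write $\varepsilon_t=Y_t-f(x_t)$. Then $Y_{t+1}-Y_t\le M+\varepsilon_{t+1}-\varepsilon_t\le5B$. We apply $e^s-1\le s+s^2$, valid for $s\le1$, to $s=\eta(M+\varepsilon_{t+1}-\varepsilon_t)$. The errors have mean zero and second moment at most $\nu^2$, so
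$$\mathbb E\,h_t(j)\le\eta\,\mathbb E[X+W]+3\eta^2\big(30B\,\mathbb EW+2\nu^2\big).$$
Because $90\eta B\le1/2$, this gives
$$\mathbb E\,h_t(j)\le-\eta\widetilde\gamma\,\mathbb E\|\nabla f(x_t)\|^2+\tfrac34\eta L\widetilde\gamma^2\,\mathbb E\|g_t\|^2+6\eta^2\nu^2.$$

**Conclusion.** Let $\Sigma=\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2$, which is finite. By (8) and Assumption 2,
$$\widetilde\gamma\,\Sigma\le\tfrac34L\widetilde\gamma^2(\alpha\Sigma+\beta)+\frac H\eta+6\eta\nu^2T.$$
The last two terms sum to at most $180BH+2\nu\sqrt{6HT}\le\mathcal R$. Since $L\alpha\widetilde\gamma\le1$,
$$\Sigma\le\frac{4\mathcal R}{\widetilde\gamma}+3L\widetilde\gamma\beta\le\frac{8\mathcal R}\gamma+3L\gamma\beta.\qquad∎$$

### E.2 Proof of Corollary 2

**(i)** With exact gradients and a uniformly chosen output iterate, Algorithm 2 is a tuner with $2T+1$ evaluations. Theorem 4, with $\alpha=1$, $\beta=0$ and $\gamma=1/L$, gives the upper bound. Theorem 3 gives the lower bound $\nu/\sqrt T$, up to polylogarithmic factors.

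For the standard $B/T$ term, take $L=1/\overline\gamma$, $x_0=0$ and $f(x)=\frac B2(1-\sin(ax))$ with $a=\sqrt{L/(BT)}$. This function is $L$-smooth. Every schedule keeps $ax$ in $[0,1/2]$, where $|f'(x)|^2\ge LB/(6T)$.

**(ii)** Run $m=\sqrt T$ rounds, replacing each gradient sample and each evaluation by an average of $m$ new ones. This uses $T$ gradient samples and $(2m+1)m\le3T$ evaluations.

The averaged evaluations have variance at most $\nu^2/m$, so the quantity $\mathcal R$ of this run is at most $185BH$. Assumption 2 holds with $\alpha=1$ and $\beta=\sigma^2$. Apply Theorem 4 with $\gamma=\min\{1/L,\sqrt{BH/(L\sigma^2)}\}$ and divide by $m$. This gives the stated bound for a uniformly chosen iterate. ∎
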